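# On Mixed-Integer Optimal Control with a Limited Number of Activations of Each Mode

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *combinatorial integral approximation* (CIA) problem, a relaxed control on a horizon of length $T$ is rounded to a binary one so that their accumulated deviation stays small. Under a limit on the total number of switches, the worst-case deviation is known for two modes and is larger for many modes. We ask what happens if instead each mode may be activated at most $k$ times. For freely chosen switching times, we prove that the worst-case deviation in the maximum norm equals $T/(4k+1)$ for all $k\ge1$ and any number $n\ge2$ of modes. It equals $T/(4k-1)$ if the initial mode is prescribed and counts as an activation. The upper bounds come from an explicit rounding scheme. On an equidistant grid, the first value increases by at most one grid length.

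**Keywords** Optimal control · switched dynamic systems · combinatorial integral approximation · switching constraints · discrepancy

**Mathematics Subject Classification (2020)** 49M20 · 49M27 · 90B35 · 90C11

## 1 Introduction

The CIA decomposition [8] treats a mixed-integer optimal control problem by solving its relaxation and then rounding the relaxed control. Under regularity assumptions, the resulting state error is bounded linearly by the accumulated deviation of the two controls [7], also called the *integrality gap*. This gap can be made arbitrarily small if the system may switch arbitrarily often. Real systems may not, which raises the question of what a given switching budget guarantees.

Without such a budget, rounding on a grid is well understood. The best possible bound on equidistant grids is that of the chairman assignment problem [10], and Liu and Reis [6] obtained a bound of one maximum grid length on arbitrary grids. Kirches et al. [4] determined the worst case of Sum-Up Rounding. Switching costs were studied by Bestehorn et al. [1, 2], convex hulls of switching constraints by Buchheim et al. [3], and minimum dwell times by Zeile et al. [12].

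The closest earlier work is that of Sager and Zeile [9], who allow at most $\sigma_{\max}$ switches in total. For two modes they prove tight bounds, which tend to $T/(2\sigma_{\max}+3)$ as the grid is refined. They also show that this value does not extend to many modes: for $n\ge\sigma_{\max}+2$, the gap can be as large as $T/(\sigma_{\max}+2)$. In their Remark 1, they mention that the limit could be split into mode-specific limits, but they do not analyze this variant.

Mode-specific limits are natural when each mode is a separate device that tolerates only a certain number of start-ups. For two modes, allowing $k$ activations of each is the same as allowing $2k-1$ switches, so the worst-case gap is $T/(4k+1)$. For more modes, each single component of the relaxed control can still be tracked with this accuracy, by merging all other modes into one. These separate solutions overlap and leave holes, however. We therefore ask: *how much accuracy is lost because the modes have to share one time axis?*

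The best bound that we can extract from the literature is [9, Corollary 6], which rests on [12]. With $\sigma_{\max}=2k-1$ and vanishing grid length, it reads

$$\theta\le\frac{2n-3}{2n-2}\cdot\frac{T}{2k}.\tag{1.1}$$

### 1.1 Contribution

We show that nothing is lost in the worst case. If the switching times are free, every relaxed control with any number $n\ge 2$ of modes can be rounded with at most $k$ activations per mode and

$$\theta\le\frac{T}{4k+1}.$$

This bound is attained for all $n\ge2$ and $k\ge1$. It improves (1.1) by a factor greater than $2-1/(n-1)$. We also determine the worst case for a prescribed initial mode and derive bounds for equidistant grids and for mode-specific limits on the number of jumps.

Like pulse width modulation (see, e.g., [11]), our scheme reproduces the integrals of the relaxed control on consecutive windows. The new ingredient is a *handover*. In each window one mode may appear a second time, at the very end, and this mode must open the next window, so that the extra appearance costs no activation. The matching lower bound is the continuous form of the example in [9, Theorem 4].

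### 1.2 Outline

Section 2 states the problems, and Section 3 collects auxiliary results. We develop the rounding scheme in Section 4 and prove the tight bounds in Section 5. Section 6 treats grids and jump limits, and Section 7 concludes.

### 1.3 Notations

We write $[n]:=\{1,\dots,n\}$ for the set of modes and always assume $n\ge2$. The symbol $i[s,s']$ means that mode $i$ is active from time $s$ to time $s'$.

## 2 Combinatorial Integral Approximation with Activation Limits

**Definition 1 (Controls, deviation, activation)** A *relaxed control* is a measurable function $\alpha:[0,T]\to[0,1]^n$ with $\sum_i\alpha_i=1$. A *binary control* $\omega$ is a relaxed control that is piecewise constant, with finitely many pieces and values in $\{0,1\}^n$. We set

$$\theta_i(t):=\int_0^t(\alpha_i-\omega_i)\,ds,\qquad \theta(\omega):=\max_{i\in[n]}\max_{t\in[0,T]}|\theta_i(t)|.$$

An *activation* of mode $i$ is a maximal interval of positive length on which $\omega_i=1$ almost everywhere.

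**Definition 2 (Schedule, block)** A *schedule* is a finite sequence of *blocks* $i_1[s_0,s_1],\dots,i_q[s_{q-1},s_q]$ with $0=s_0\le\dots\le s_q=T$. Blocks may be empty.

A schedule defines a binary control, in which no mode has more activations than it has blocks.

**Definition 3 (Problems (CIA-act) and (CIA-act-init))** Let $\alpha$ be given. For positive integers $k_1,\dots,k_n$, problem **(CIA-act)** is to minimize $\theta(\omega)$ over all binary controls in which each mode $i$ has at most $k_i$ activations.

For a positive integer $k$ and a mode $i_0$, problem **(CIA-act-init)** is to minimize $\theta(\omega)$ over all schedules that begin with a block of $i_0$ and have at most $k$ blocks of each mode.

In the second problem, the initial mode may be left at once, but it uses up one activation in any case.

## 3 Safe Blocks and Auxiliary Results

In this section and the next, time is scaled so that the target deviation is $1$. We work on one subinterval at a time, shift it to $[0,L]$, and restart all integrals at its left end.

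**Definition 4 (Mass, safe and exact schedule)** We set

$$A_i(t):=\int_0^t\alpha_i\,ds,\qquad m_i:=A_i(L),\qquad R_i(t):=m_i-A_i(t),$$

and call $m_i$ the *mass* of mode $i$. A mode is *light* if $m_i\le1$, *heavy* if $m_i>1$, and *large* if $m_i>2$. It is *safe* in a schedule if $|\theta_i|\le1$ on $[0,L]$. A schedule is *safe* if all modes are safe, and *exact* if $\theta_i(L)=0$ for all $i$.

We use the following facts without further mention. Each $A_i$ is nondecreasing and 1-Lipschitz, and

$$\sum_iA_i(t)=t,\qquad\sum_iR_i(t)=L-t.$$

Moreover, $\theta_i$ is nonincreasing on the blocks of $i$ and nondecreasing elsewhere. Thus $i$ is safe if and only if $\theta_i\le1$ at the start of each of its blocks and at $L$, and $\theta_i\ge-1$ at the end of each of its blocks.

**Lemma 1 (Safety in exact schedules)** *The following holds in an exact schedule on $[0,L]$.*

*(a) Light modes are safe.*

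*(b) A mode $i$ with the single block $[s,s']$ is safe if and only if $A_i(s)\le1$ and $R_i(s')\le1$. The first condition holds if $s\le1$, and the second holds if $s'\ge L-1$.*

*(c) A mode $i$ with the two blocks $[s,s+a]$ and $[t,L]$, where $s\le1$, is safe if and only if $A_i(s+a)\ge a-1$ and $A_i(t)\le a+1$. Both conditions hold if neither block is longer than $1$.*

*Proof* Part (a) follows from $|\theta_i|\le m_i$. Parts (b) and (c) follow by evaluating $\theta_i$ at the block boundaries. For the last claim, note that $A_i(t)\le m_i=a+(L-t)$. □

**Lemma 2 (Sliding)** *Let $m_g\le2$.*

*(a) If $R_g(s+m_g)>1$, then $A_g(t)<1$ for all $t\le s+2$.*

*(b) Suppose that $g$ and some light modes have total mass $v-u$, and that $A_g(u)\le1$ and $R_g(v)\le1$. Then these modes can be arranged in $[u,v]$, each with one block as long as its mass, so that all of them are safe.*

*Proof* (a) We have $A_g(s+m_g)<m_g-1$, and $A_g$ grows by at most $2-m_g$ from there until time $s+2$.

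(b) Put $g$ first, and move it past one light mode at a time until $R_g\le1$ holds at the end of its block. This happens at the latest in the last position. If $g$ has not moved, it starts at $u$. Otherwise, the last move delayed it by at most $1$, and (a) gives $A_g<1$ at its start. Lemma 1 applies in both cases. □

**Lemma 3 (Central pair)** *Let $L=4$. Two modes with masses in $[1,2]$ can be named $g$ and $h$ so that $R_g(2)\le1$ and $A_h(2)\le1$. They are then safe with the blocks $g[2-m_g,2]$ and $h[2,2+m_h]$.*

*Proof* If one of the two has $R_i(2)>1$, call it $h$. Then $A_h(2)<1$ because $m_h\le2$, and $R_g(2)<1$. Otherwise, call $h$ one with $A_i(2)\le1$. Safety follows from Lemma 1(b), since $2-m_g\le1$ and $2+m_h\ge3$. □

## 4 Handover Rounding

The scheme is assembled from exact pieces, called rounds, and one final piece that need not be exact.

### 4.1 Rounds of length four

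**Definition 5 (Round)** A *round from $c$ to $d$* is a safe and exact schedule that consists of one block of each mode, the first belonging to $c$, followed by one additional block of $d$. We write $c\to d$ if such a round exists. A round is *plain* if its additional block is empty.

A plain round that starts with $c$ yields $c\to d$ for every $d$. Plain rounds of length four need not exist.

*Example 1* Let $n=2$ and $L=4$, and let $\alpha$ select the modes $2,1,2$ on the three thirds of $[0,4]$. Both exact schedules with one block per mode have deviation $4/3$. However,

$$1[0,1],\ 2[1,\tfrac{11}3],\ 1[\tfrac{11}3,4]\qquad\text{and}\qquad 2[0,\tfrac73],\ 1[\tfrac73,\tfrac{11}3],\ 2[\tfrac{11}3,4]$$

are rounds, so $1\to1$ and $2\to2$.

We repeatedly use the following construction, which we call *cutting*. Suppose that some modes fill $[s,s']$, each with one block as long as its mass, and that $c$ is not among them. List the remaining modes with $c$ first, and let $d$ be the first one at which the running sum of the masses is at least $s$. Fill $[0,s]$ with the list up to $d$, giving $d$ only the time that is left. Put the later modes after $s'$ and the rest of $d$ at the end. If all modes are safe, this is a round from $c$ to $d$.

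**Proposition 1 (Handover)** *Let $L=4$. If $c$ is heavy, then $c\to c$. If $c$ is light, then $c\to d$ for at least two modes $d$.*

*Proof* Set $p:=m_c$ if $c$ is light. If $c$ is heavy, set $p:=0$ and omit the block $c[0,p]$ wherever it appears below.

*Case 1: there is a large mode $e$.* Let $M:=4-m_e<2$ and $B(t):=t-A_e(t)$. At most one other mode is heavy. We call it $f$ if it exists.

(i) Let $c\ne e$ and $M\le1$. Any order with $c$ first and $e$ last gives a plain round by Lemma 1.

(ii) Let $c\ne e$ and $M>1$. The block $e[1,1+m_e]$ is safe by Lemma 1(b). Cutting completes it to a schedule that ends with some $d\ne e$. If $f$ exists, then $d=f$, because $M-m_f<1<m_f$. Its blocks lie in $[0,1]$ and $[3,4]$, so it is safe by Lemma 1(c). Hence $c\to d$.

(iii) Let $c=e$ or let $c$ be light. We show $c\to e$. Set $\mu:=M-p$, and let $s$ be the largest time in $[p,4-\mu]$ with $B(s)\le1$. Then $B(s)=1$ or $s+\mu=4$. Use

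$$c[0,p],\quad e[p,s],\quad\text{the other modes in }[s,s+\mu]\text{ with }f\text{ first},\quad e[s+\mu,4].$$

For $e$, the conditions of Lemma 1(c) read $B(s)\le p+1$ and $B(s+\mu)\ge M-1$. They hold in both alternatives for $s$. For $f$, we have $A_f(s)\le B(s)\le1$. If $B(s)=1$, then $R_f(s)\le M-1<1$. If $s+\mu=4$, then the block of $f$ ends at $4-(\mu-m_f)>3$. So $f$ is safe.

The claim now follows from (iii) for $c=e$ and from (ii) for $c=f$. For light $c$, it follows from (i), or from (ii) together with (iii).

*Case 2: no mode is large.* There are at most three heavy modes.

(i) Suppose there are three. Let $d=c$ if $c$ is heavy, and let $d$ be any heavy mode otherwise. Name the other two heavy modes by Lemma 3 and use

$$c[0,p],\quad d[p,2-m_g],\quad g[2-m_g,2],\quad h[2,2+m_h],$$

followed by the remaining light modes and the rest of $d$. The inequality $p+m_d+m_g+m_h\le4$ gives $p\le2-m_g$. The first block of $d$ has length at most $1<m_d$, and the second has length $p+m_d+m_g-2\le2-m_h\le1$. Lemma 1(c) yields $c\to d$.

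(ii) Suppose there are at most two, and $c$ is one of them. Use $c[0,1]$ and $c[5-m_c,4]$. Since $5-m_c\ge3$, the other modes can be arranged safely in between by Lemma 2(b). Hence $c\to c$.

(iii) Suppose there is at most one, and $c$ is light. Use $c[0,p]$ and fill $[p,4]$ by Lemma 2(b). This gives a plain round.

(iv) Suppose there are exactly two, and $c$ is light. Name them by Lemma 3. The blocks of that lemma, completed by cutting, give $c\to d$ for a light mode $d$. For a second round, use $c[0,p]$, $g[p,p+m_g-1]$ and $g[3,4]$. Then $g$ is safe by Lemma 1(c). Since $A_h(p+m_g-1)\le A_h(2)\le1$ and $R_h(3)\le1$, Lemma 2(b) fills $[p+m_g-1,3]$ safely. Hence also $c\to g$. □

**Corollary 1 (Two options are preserved)** *Let $L=4$. Every mode starts a round. For any two distinct modes $c$ and $c'$, there are at least two modes $d$ with $c\to d$ or $c'\to d$.*

*Proof* If both modes are heavy, then $c\to c$ and $c'\to c'$. Otherwise, a light one provides two such modes by itself. □

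### 4.2 Closing schedules

**Definition 6 (Closing schedule)** A *closing schedule* is a safe schedule with at most one block of each mode. Mode $c$ *opens* it if the first block belongs to $c$ or if $c$ has no block. In the latter case, we prepend an empty block of $c$.

A mode without a block is safe if and only if it is light. A mode $i$ with the single block $[s,s+\ell]$ is safe if and only if

$$A_i(s)\le1,\qquad A_i(s+\ell)\ge\ell-1,\qquad m_i\le\ell+1.\tag{4.1}$$

All schedules in this subsection are checked against these two criteria.

**Lemma 4 (Length three)** *Let $L=3$. Every mode $c$ opens a closing schedule.*

*Proof* If $m_c\ge2$, use $c[0,3]$. Otherwise, begin with $c[0,1]$. If exactly one mode $e\ne c$ has $m_e\ge1$, continue with $e[1,3]$. In the remaining case, there are at least two modes other than $c$. The two heaviest of them have masses at most $2$, and any further ones are light. Name these two $e$ and $f$ so that $A_f(2)\le1$, and continue with $e[1,2]$, $f[2,3]$. □

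**Lemma 5 (Length five)** *Let $L=5$. A closing schedule exists. If $n\ne3$, then every mode, with at most one exception, opens a closing schedule.*

*Proof* *Case 1: $m_e\ge3$ for some $e$.* Let $f$ be the heaviest other mode and use $f[0,1]$, $e[1,5]$. The remaining modes are light. Only $e$ can be an exception.

From now on, all masses are less than $3$.

*Case 2: there are two large modes $e$ and $f$.* The other modes have total mass $\rho<1$. Let $a\in[1,2]$ be maximal with $\max\{A_e(a),A_f(a)\}\ge a-1$, and name the two modes so that $A_e(a)\ge A_f(a)$.

If $a=2$, use $e[0,2]$, $f[2,5]$. If $a<2$, then $A_f(a)\le A_e(a)=a-1$, and therefore

$$\rho\ge2-a>0,\qquad m_e<3-\rho\le a+1,\qquad A_f(2)\le A_f(a)+2-a\le1.$$

So a third mode $r$ exists, and $e[0,a]$, $r[a,2]$, $f[2,5]$ is safe for any choice of $r$. If $n\ge4$, we can choose $r$ different from any given mode. Hence, for $n\ne3$, only $f$ can be an exception.

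*Case 3: there is exactly one large mode $e$.* The other modes have total mass in $(2,3)$. So there are at least two of them, and at most two have mass at least $1$.

If $A_e(2)\le1$, give $[0,1]$ and $[1,2]$ to the two heaviest of them, in either order, and use $e[2,5]$. Only $e$ can be an exception.

Now let $A_e(2)>1$. Then $e$ is safe with either of the blocks $[0,2]$ and $[1,3]$, and $A_i(2)<1$ for all $i\ne e$. There are three possibilities.

- Some $g\ne e$ has $m_g\ge1$ and $A_g(3)\le1$. Let $f$ be the heaviest mode other than $e$ and $g$. Use $e[0,2]$, $f[2,3]$, $g[3,5]$ or $f[0,1]$, $e[1,3]$, $g[3,5]$. Only $g$ can be an exception.
- There is no such $g$, but some $f\ne e$ has $m_f\ge1$. Then $A_f(3)>1$. No third mode has $A_i(3)>1$, so all further modes are light. For any one of them, say $r$, use $e[0,2]$, $f[2,4]$, $r[4,5]$. If $n\ge4$, only $f$ can be an exception.
- All modes other than $e$ have mass less than $1$. Then there are at least three of them. Use $e[1,3]$ and give $[0,1]$, $[3,4]$, $[4,5]$ to any three. Only $e$ can be an exception.

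*Case 4: no mode is large.* Then $n\ge3$. Let $\tau_i$ be the first time at which $A_i=1$, with $\tau_i:=\infty$ if $m_i<1$. In any set of modes, the $j$th smallest $\tau_i$ is at least $j$. By (4.1), the block $i[s,s+1]$ is safe if $s\le\tau_i$, and $i[s,s+2]$ is safe if $s\le\tau_i\le s+2$.

- Let $n\ge5$. Begin with $c[0,1]$ for an arbitrary $c$. Give $[1,2],\dots,[4,5]$ to the four other modes with the smallest $\tau_i$, in increasing order. Any further mode has $\tau_i\ge5$ and is light.
- Let $n=4$. Begin with $c[0,1]$ for an arbitrary $c$. The other three modes have total mass at least $3$, so one of them has finite $\tau_i$. Sort them by $\tau_i$, and let $z$ be the last one with a finite value. If $\tau_z\ge3$, use $z[3,5]$ and give $[1,2]$, $[2,3]$ to the other two in sorted order. If $\tau_z<3$, keep the sorted order, giving length $2$ to $z$ and length $1$ to the other two. Then $z$ starts no later than $\tau_z$ and ends no earlier than $3$, and every later mode has $\tau_i=\infty$.
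- Let $n=3$. All masses lie in $[1,2]$. Name the modes so that $A_e(3)\ge A_f(3)\ge A_g(3)$. Then $A_e(3)\ge1\ge A_g(3)$, and $f[0,1]$, $e[1,3]$, $g[3,5]$ is safe. □

The restriction $n\ne3$ cannot be dropped.

*Example 2* Let $n=3$, and let $\alpha$ select $e$ on $[0,1.05]$, $f$ on $[1.05,2.9]$, $r$ on $[2.9,3.4]$, and $e$ on $[3.4,5]$. In a closing schedule, $e$ must start by time $1$ and $f$ by time $2.05$. By (4.1), neither can last until time $5$. So $r$ comes last, and it starts no earlier than $3.5$. If $f$ came first, then $e$ would cover $[1,3.5]$, giving $\theta_e(3.5)\le-1.35$. Hence only $e$ opens a closing schedule.

### 4.3 The case of three modes

For $n=3$, two options do not suffice. We show that one can either keep all three options or make the round longer.

**Proposition 2** *Let $n=3$, and let $\alpha$ be given on $[0,6]$. Consider the condition*

$$A_e(2)>1\quad\text{and}\quad A_e(4)>2.\tag{4.2}$$

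*(a) If no mode $e$ satisfies (4.2), then for every mode $d$ there is a round on $[0,4]$ from some mode to $d$.*

*(b) If some mode $e$ satisfies (4.2), then there is a round on $[0,6]$.*

*Proof* (a) Let $L=4$. If $d$ is heavy, Proposition 1 applies, so let $d$ be light. If neither of the other two modes is large, their masses lie in $[1,2]$. We place them by Lemma 3 and fill both ends with $d$.

Otherwise, one of them is a large mode $e$, and $A_e(2)\le1$. Let $f$ be the third mode and $M:=4-m_e<2$. Then $R_d(M)+R_f(M)=A_e(M)\le1$. By Lemma 1, the blocks $d[0,m_d]$, $f[m_d,M]$, $e[M,4]$ form a plain round.

(b) Let $L=6$. Denote the other modes by $f$ and $g$, and set $B:=A_f+A_g$ and $M:=m_f+m_g=6-m_e$. By (4.2),

$$m_e>2,\qquad B(2)<1,\qquad B(4)<2.$$

If $M\le1$, the order $f,g,e$ gives a plain round, so let $M>1$. By Lemma 1, the schedule

$$e[0,2],\quad f[2,2+m_f],\quad g[2+m_f,2+M],\quad e[2+M,6]\tag{4.3}$$

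is a round provided that

$$\begin{aligned}&\text{(C1)}\ \ A_e(2+M)\le3,&\qquad&\text{(C2)}\ \ R_f(2+m_f)\le1,\\&\text{(C3)}\ \ A_g(2+m_f)\le1,&&\text{(C4)}\ \ R_g(2+M)\le1.\end{aligned}$$

*Case 1: $R_e(1+m_e)>1$.* Then $1+m_e<5$. Moreover, $m_e>3$, since otherwise $A_e(4)\le A_e(1+m_e)+3-m_e<2$. Hence

$$2<M<3,\qquad R_e(4)>1,\qquad R_f(4)+R_g(4)<1.$$

This gives (C4). It also gives $B(2+M)>M-1$ and thus (C1). Both hold for either naming of $f$ and $g$, so it remains to find a naming that satisfies (C2) and (C3).

If one of the two modes has mass at least $2$, call it $f$. Then (C2) follows from $R_f(4)<1$, and (C3) follows from $m_g<1$.

Otherwise, name them so that $A_g(4)\le1$, which gives (C3). Suppose that (C2) fails. Then $A_f(4)<1$ by Lemma 2(a). Also $m_f>1$, so $R_f(3)>1$. Together with $R_e(3)>1$, this yields $R_g(3)<1$. Consequently $R_g(2+m_g)\le1$, whether $g$ is light or heavy, and $A_f(2+m_g)<1$. Exchanging the names of $f$ and $g$ therefore establishes (C2) and (C3).

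*Case 2: $R_e(1+m_e)\le1$.* Now the block $e[1,1+m_e]$ is safe, and $B(1+m_e)\le2$. If $f$ and $g$ are light, cutting completes this block to a round. Otherwise, we can name them so that $f$ is heavy and $A_g(1+m_e)\le1$. By Lemma 1,

$$f[0,1],\quad e[1,1+m_e],\quad g[1+m_e,7-m_f],\quad f[7-m_f,6]$$

is a round unless $A_f(7-m_f)>2$ or $R_g(7-m_f)>1$. Either inequality forces $m_f>2$. We claim that either one also implies (C1) and $R_f(4)<1$.

- Let $A_f(7-m_f)>2$. Since $B(4)<2$, we have $4<7-m_f<5$. Thus $A_f(4)>2-(3-m_f)=m_f-1$, that is, $R_f(4)<1$. Moreover, $A_e(5)<3$. This gives (C1) if $M\le3$. If $M>3$, then (C1) follows from $m_e<3$.
- Let $R_g(7-m_f)>1$. Then $m_g>1$, so $m_e<3$ and $m_f<3$. The first bound gives (C1). The second gives $R_g(4)>1$ and hence $R_f(4)<1$.

Since $2+m_f>4$, condition (C2) follows. From (4.2) and (C2), we obtain

$$A_g(2+m_f)\le(2+m_f)-2-(m_f-1)=1,$$

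which is (C3). Finally, (C4) is trivial if $g$ is light, and otherwise it follows from $2+M>5$. So (4.3) is a round. □

### 4.4 Definition of the algorithm

**Definition 7 (Chain)** A *chain of order $k$* consists of $k-1$ rounds $c_0\to c_1,\dots,c_{k-2}\to c_{k-1}$ on consecutive intervals, followed by a closing schedule opened by $c_{k-1}$. We say that it *starts with* $c_0$.

**Lemma 6 (Handovers cost no activation)** *A chain of order $k$ yields a safe schedule that begins with a block of $c_0$ and has at most $k$ blocks of each mode.*

*Proof* Rounds are exact, so all deviations vanish at the junctions and the concatenation is safe. The additional block of the $j$th round belongs to $c_j$, as does the first block of the next piece. We merge the former into the latter. Each of the $k$ pieces then contributes at most one block per mode. □

**Algorithm 1: Handover Rounding**

*Procedure* INIT$(c_0,k)$, on an interval of length $4k-1$:

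1. For $j=1,\dots,k-1$, choose a round $c_{j-1}\to c_j$ on $[4j-4,4j]$ (Corollary 1).
2. Append a closing schedule of length $3$ opened by $c_{k-1}$ (Lemma 4).

*Procedure* FREE$(k)$, on an interval of length $4k+1$:

1. If $k=1$, return a closing schedule (Lemma 5).
2. If $n\ne3$, set $S_0:=\{1,2\}$. For $j=1,\dots,k-1$, choose a set $S_j$ of two modes, each reached from a mode of $S_{j-1}$ by a round on $[4j-4,4j]$ (Corollary 1). Choose a closing schedule on $[4k-4,4k+1]$ opened by a mode of $S_{k-1}$ (Lemma 5). Trace the rounds back from this mode and return the result.
3. If $n=3$ and some mode satisfies (4.2), choose a round $c\to d$ on $[0,6]$ (Proposition 2(b)). Return it, followed by INIT$(d,k-1)$ on $[6,4k+1]$.
4. Otherwise, run FREE$(k-1)$ on $[4,4k+1]$, and let $d$ be the mode with which the result starts. Prepend a round to $d$ on $[0,4]$ (Proposition 2(a)) and return the result.

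## 5 Tight Bounds on (CIA-act) and (CIA-act-init)

**Theorem 1 (Upper bounds)** *Let $n\ge2$, and let $\alpha$ be any relaxed control on $[0,T]$.*

*(a) Problem (CIA-act) has a feasible solution with $\theta(\omega)\le T/(4k+1)$, where $k:=\min_ik_i$.*

*(b) For every $i_0$, problem (CIA-act-init) has a feasible solution with $\theta(\omega)\le T/(4k-1)$.*

*Proof* Rescaling time multiplies $T$ and $\theta(\omega)$ by the same factor. We may therefore assume $T=4k+1$ in (a) and $T=4k-1$ in (b).

Every choice in Algorithm 1 is possible by the result cited there. By construction, INIT$(i_0,k)$ returns a chain of order $k$ that starts with $i_0$. We claim that FREE$(k)$ also returns a chain of order $k$.

This is clear in step 1. In step 2, the set $S_{k-1}$ has two elements, while Lemma 5 excludes at most one mode. In step 3, the remaining interval has length $4(k-1)-1$, as INIT$(d,k-1)$ requires, and one round followed by a matching chain of order $k-1$ is a chain of order $k$. In step 4, the remaining interval has length $4(k-1)+1$, and the claim follows by induction on $k$.

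Lemma 6 now gives both statements. □

For the converse, we use the alternating control of Sager and Zeile [9].

**Lemma 7 (Alternating control)** *Let $\sigma\ge0$ be an integer and $T=2\sigma+3$. Set $J_0:=[0,1]$ and $J_l:=[2l-1,2l+1]$ for $l=1,\dots,\sigma+1$. Suppose that $\alpha_i$ takes the values $0$ and $1$ alternately on these intervals, starting with either value. If $\theta(\omega)<1$, then every $J_l$ contains an interval of positive length on which $\omega_i=\alpha_i$.*

*Proof* If this fails for $J_0$, then $|\theta_i(1)|=1$. If it fails for some other $J_l$, then $\theta_i$ changes by $2$ on $J_l$. Both contradict $\theta(\omega)<1$. □

**Theorem 2 (Exact worst case)** *Let $n\ge2$. The maximum over all relaxed controls of the optimal value of (CIA-act) is*

$$\theta^{\max}=\frac{T}{4\min_ik_i+1}.$$

*For (CIA-act-init), it is $T/(4k-1)$. Both maxima are attained by piecewise constant controls that use only two modes.*

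*Proof* In view of Theorem 1, only the lower bounds remain. We rescale time, apply Lemma 7, and assign $1-\alpha_i$ to one other mode.

For (CIA-act), let $k=k_i$ be minimal and $\sigma=2k-1$, so that $T=4k+1$. Let $\alpha_i=1$ on $J_0,J_2,\dots,J_{2k}$. Then $\theta(\omega)<1$ requires $k+1$ activations of $i$.

For (CIA-act-init), let $i=i_0$ and $\sigma=2k-2$, so that $T=4k-1$. Let $\alpha_i=1$ on $J_1,J_3,\dots,J_{2k-1}$. Then $\theta(\omega)<1$ requires $k$ blocks of $i_0$ in addition to the initial one. □

*Remark 1* If $\alpha$ is piecewise constant with $N$ pieces, Algorithm 1 needs $\mathcal O(n(N+k))$ arithmetic operations, since each window takes a constant number of passes over its pieces and over the modes. Moreover, INIT computes each round from the values of $\alpha$ on that window alone. For a tolerance $\bar\theta$, it can thus run in real time with a look-ahead of $4\bar\theta$.

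## 6 Bounds for Equidistant Grids and for Jump Limits

We pass to a grid by a standard network flow argument; see Knuth [5], and Bestehorn and Kirches [2] for a related matching approach in optimal control.

**Corollary 2 (Equidistant grids)** *Let $k:=\min_ik_i$, and allow switches in (CIA-act) only at multiples of $\Delta=T/N$. Then the worst-case optimal value satisfies*

$$\frac{T}{4k+1}\le\theta^{\max}\le\frac{T}{4k+1}+\Delta.$$

*This holds whether or not $\alpha$ is required to be constant on the grid intervals.*

*Proof* For a binary control on the grid, each $\theta_i$ is monotone on every grid interval. The deviation is thus attained at a grid point and depends only on the interval averages of $\alpha$. This proves the last sentence, and the lower bound follows from Theorem 2.

For the upper bound, take $\omega$ from Theorem 1(a). Let $b_{i,j}$ be the average of $\omega_i$ over the $j$th interval, and set $\beta_{i,j}:=\sum_{l\le j}b_{i,l}$. Consider a network with nodes $(i,j)$ and a source of supply $1$ for each $j\in[N]$. Source $j$ has an arc to $(i,j)$ whenever $b_{i,j}>0$. Each node $(i,j)$ has an arc to $(i,j+1)$ with flow bounds $\lfloor\beta_{i,j}\rfloor$ and $\lceil\beta_{i,j}\rceil$, where the nodes $(i,N+1)$ form one common sink.

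The numbers $b_{i,j}$ and $\beta_{i,j}$ are a feasible flow, so an integral feasible flow exists. Its values $w_{i,j}$ on the source arcs select one mode per interval and satisfy $|\sum_{l\le j}(b_{i,l}-w_{i,l})|<1$. This adds less than $\Delta$ to the deviation.

Each selected mode occurs in $\omega$ within the same interval. The new mode sequence is therefore obtained by sampling $\omega$ at increasing times, which cannot increase the number of activations of any mode. □

*Remark 2* The choice $N=\sigma_{\max}+1$ combines both kinds of constraint. For every $n$, one can have at most $k$ activations per mode and at most $\sigma_{\max}$ switches in total, with $\theta(\omega)\le T/(4k+1)+T/(\sigma_{\max}+1)$.

Finally, we consider the constraint in the form suggested in [9, Remark 1], which counts the jumps of each component.

**Corollary 3 (Mode-specific jump limits)** *Let the switching times be free, and let each $\omega_i$ be allowed at most $\sigma_i$ jumps in $(0,T)$. If $\sigma:=\min_i\sigma_i\ge2$, then for every $n\ge2$ the worst-case optimal deviation satisfies*

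$$\frac{T}{2\sigma+3}\le\theta^{\max}\le\frac{T}{4\lfloor\sigma/2\rfloor+1}.$$

*In particular, $\sigma\,\theta^{\max}\to T/2$ as $\sigma\to\infty$, uniformly in $n$.*

*Proof* In Lemma 7, a deviation below $1$ requires $\sigma+1$ jumps of $\omega_i$, which gives the lower bound. A mode with $\lfloor\sigma/2\rfloor$ activations has at most $\sigma$ jumps, so Theorem 1(a) gives the upper bound. □

## 7 Conclusions

With free switching times and at most $k$ activations per mode, the worst-case integrality gap is $T/(4k+1)$ for any number of modes. The two-mode value of Sager and Zeile for $2k-1$ switches thus extends to all $n$ once the budget is attached to the individual modes.

Three questions remain open. For jump limits and $n\ge3$, Corollary 3 determines the leading constant but not the exact value. On equidistant grids, the exact additive term in Corollary 2 is unknown, and we have not treated other grids. Finally, we do not know whether the bound $T/(4k+1)$ can be achieved for the summed deviations of all subsets of modes simultaneously.
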